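# A Short Proof of Finite-Time Power Tracking for Fokker–Planck Models of TCL Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zheng and Zhu proposed a power tracking controller for thermostatically controlled loads (TCLs) that measures the load densities only at the two ends of the deadband. For classical solutions of their Fokker–Planck model, they proved that the densities stay non-negative, that mass is conserved, that the denominator of the control law is positive for $t>0$, and that the tracking error is finite-time input-to-state stable with respect to a residual term. We give shorter proofs of all these statements. One barrier, used in the original moving domain, handles both densities at once. One mass balance gives both the error dynamics and conservation. The stability estimate is obtained explicitly, without a Lyapunov theorem. The hypotheses are those of the original paper, except that the sign condition on forced switching is weakened. As in that paper, existence of the solution is assumed.

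**Key words:** Thermostatically controlled loads, Fokker–Planck equations, maximum principle, finite-time input-to-state stability.

## 1 Introduction

A large population of air conditioners can follow a prescribed power profile if their thermostat set-points are moved together. Malhamé and Chong [1] described such a population by two coupled Fokker–Planck equations, one for the ON loads and one for the OFF loads. Set-point control of this model was studied in [2], and forced switching inside the deadband in [3]. Controllers designed directly on the PDE by input-output linearization were given in [4, 5]. They require integrals of the state over the deadband.

Zhang, Zheng and Zhu [6] (see also [7, 8]) found an output whose linearizing control needs only two values of the densities. Their main result, that this control is well defined and makes the tracking error finite-time input-to-state stable (FTISS), consists of Theorems 4.1–4.4 of [6]. We know of no simpler proof than theirs. Our comparisons and theorem numbers refer to the arXiv version of [6].

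The longest part of their proof concerns non-negativeness. It maps the moving domain to a fixed one, conjugates the resulting system by a Gaussian weight, examines five cases, and leaves the second density to a parallel argument. The error dynamics and mass conservation come from two separate computations. FTISS is deduced by adapting the proof of a Lyapunov theorem from [9].

We prove the same four theorems, for classical solutions under the assumptions of Section 3.2, with the following simplifications.

- **No transformed system.** At a negative minimum, the moving boundaries can be excluded using space derivatives alone. The time derivative is needed only at an interior point, where the motion of the domain plays no role. A single barrier then treats both densities together, and it requires a weaker condition on the switching term.
- **One balance.** Four masses exchange probability at three rates. This gives both the error dynamics and conservation.
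- **No Lyapunov theorem.** Above a threshold, $|e|^{1-\gamma}$ decreases at least linearly, which yields the FTISS estimate directly.

The tools are classical. Touching a solution by a barrier is the usual method for weakly coupled parabolic systems [10, Chapter 3]. The observation that reinjection of loads prevents a minimum at a deadband end is taken from [6], where a weight is also used to handle the walls. The stability proof combines the settling-time argument of [11] with the threshold argument of [12].

Section 2 fixes notation, Section 3 states the model, Section 4 contains the theorems and their proofs, and Section 5 concludes. The Appendix justifies differentiation under the integral sign, which [6] uses without proof. A reader who grants that step can skip it. Since the controller is unchanged, we refer to [6] for simulations.

## 2 Notations and preliminaries

### 2.1 Notations

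The symbols $\xi^-$ and $\xi^+$ indicate values and derivatives taken from the left and from the right of $\xi$. The time argument is often omitted. The class $C^{2,1}$ consists of functions with two continuous derivatives in $x$ and one in $t$.

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at $0$. A function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ belongs to $\mathcal{GKL}$ if $\beta(\cdot,0)\in\mathcal K$ and, for each $s>0$, $\beta(s,t)=0$ for all large $t$.

### 2.2 Finite-time input-to-state stability

**Definition 2.1** ([6]). A system with state $z$ and input $d\in L^\infty_{\rm loc}$ is *FTISS* if there are $\beta\in\mathcal{GKL}$ and $\vartheta\in\mathcal K$ such that every trajectory satisfies
$$|z(t)|\le\beta(|z(0)|,t)+\vartheta\big(\|d\|_{L^\infty(0,t)}\big),\qquad t\ge0 .$$

## 3 Mathematical model and problem specification

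### 3.1 Dynamics of the population

Temperatures range over a fixed interval $(x_L,x_H)$. The moving deadband $[\underline x(t),\overline x(t)]$ divides it into the *segments*
$$I_a=(x_L,\underline x),\qquad I_b=(\underline x,\overline x),\qquad I_c=(\overline x,x_H).$$
The OFF density $f_0$ and the ON density $f_1$ are defined, respectively, on
$$\Omega_0=\{t\ge0,\ x_L\le x\le\overline x(t)\},\qquad \Omega_1=\{t\ge0,\ \underline x(t)\le x\le x_H\}.$$

Let $C,R,P,\eta,\sigma$ be positive constants, $x_a(t)$ the ambient temperature, and $u(t)$ the control. For $i=0,1$, put
$$D=\frac{\sigma^2}{2},\qquad \alpha_i=\frac{x_a-x-iRP}{CR},\qquad v_i=\alpha_i-u,\qquad \mathcal F_i=D\partial_xf_i-v_if_i .$$
With $g=g(f_0,f_1)$ describing forced switching, the equations for $t>0$ are
$$
\begin{aligned}
\partial_tf_0&=\partial_x\mathcal F_0\ \text{ in } I_a, &\qquad \partial_tf_0&=\partial_x\mathcal F_0-g\ \text{ in } I_b,\\
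\partial_tf_1&=\partial_x\mathcal F_1\ \text{ in } I_c, &\qquad \partial_tf_1&=\partial_x\mathcal F_1+g\ \text{ in } I_b .
\end{aligned}\tag{1}
$$
The boundary conditions of [6], for $t>0$, are
$$\mathcal F_0(x_L^+)=\mathcal F_1(x_H^-)=0,\tag{2a}$$
$$f_0(\overline x)=f_1(\underline x)=0,\tag{2b}$$
$$\mathcal F_0(\underline x^-)=\mathcal F_0(\underline x^+)+\mathcal F_1(\underline x^+),\qquad \mathcal F_1(\overline x^+)=\mathcal F_1(\overline x^-)+\mathcal F_0(\overline x^-),\tag{2c}$$
$$\mathcal F_0(\underline x^-)>\mathcal F_0(\underline x^+),\qquad \mathcal F_1(\overline x^-)>\mathcal F_1(\overline x^+),\tag{2d}$$
together with continuity of $f_0$ at $\underline x$ and of $f_1$ at $\overline x$.

Thus each density has a *wall*, given by (2a), and an *absorbing end*, given by (2b). By (2d) and continuity, each also has a *concave corner*:
$$\partial_xf_0(\underline x^-)>\partial_xf_0(\underline x^+),\qquad \partial_xf_1(\overline x^-)>\partial_xf_1(\overline x^+).\tag{3}$$

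### 3.2 Basic assumptions

Throughout, $(f_0,f_1)$ is a solution of (1)–(2), and the following conditions hold.

- **(U)** The functions $x_a$ and $u$ are continuous on $\mathbb R_{\ge0}$, $\dot{\underline x}=\dot{\overline x}=u$, and $x_L<\underline x<\overline x<x_H$.
- **(F)** Each $f_i$ is continuous on $\Omega_i$ and non-negative at $t=0$. For $t>0$, it is $C^{2,1}$ inside each of its two segments. For each fixed $t>0$, it has one-sided $x$-derivatives at the ends of these segments.
- **(G)** The function $g\in C^1(\mathbb R^2)$ satisfies $|g_s|+|g_\tau|\le1$, and $g(0,\tau)\le0\le g(s,0)$ for $s,\tau\ge0$.

**Remark 3.1.** Conditions (U) and (F) collect the standing assumptions of [6]. Condition (G) is weaker than (G1)–(G3) there, which impose the signs for all real $s$ and $\tau$. That requirement forces $\nabla g(0,0)=0$, so it excludes every nonzero linear switching term. Condition (G) admits the terms $g=\lambda_1s-\lambda_0\tau$ of [3] with constant rates $\lambda_i\ge0$, $\lambda_0+\lambda_1\le1$.

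As in [6], we use Leibniz's rule on each segment $(p(t),q(t))$ of $f_i$. For $t>0$, it reads
$$\frac{d}{dt}\int_p^qf_i\,dx=\big(\mathcal F_i(q^-)+\dot qf_i(q)\big)-\big(\mathcal F_i(p^+)+\dot pf_i(p)\big)+\int_p^q(\partial_tf_i-\partial_x\mathcal F_i)\,dx .\tag{4}$$
The Appendix shows that (4) needs no further hypothesis.

## 4 Control design and stability analysis

### 4.1 Control design

Introduce the four masses
$$M_a=\int_{I_a}f_0\,dx,\qquad M_0=\int_{I_b}f_0\,dx,\qquad M_1=\int_{I_b}f_1\,dx,\qquad M_c=\int_{I_c}f_1\,dx .$$
In these terms, the output of [6] and its tracking error for a reference $y_d\in C^1(\mathbb R_{\ge0})$ are
$$y=\frac P\eta\,(M_1+2M_c-M_a),\qquad e=y-y_d .$$

**Theorem 4.1.** *Let $k>0$ and $\gamma\in(0,1)$. Suppose that, for $t>0$,*
$$u=\frac{k|e|^\gamma\operatorname{sgn}(e)-\frac\eta P\dot y_d}{2\big(f_0(\underline x)+f_1(\overline x)\big)} .\tag{5}$$
*Then, for $t>0$,*
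$$\dot e=-\frac P\eta k|e|^\gamma\operatorname{sgn}(e)+\Gamma,\tag{6}$$
*where*
$$
\begin{aligned}
\frac\eta P\,\Gamma={}&\alpha_0(\underline x)f_0(\underline x)+\alpha_1(\overline x)f_1(\overline x)+\int_{I_b}g\,dx\\
&-D\big(\partial_xf_0(\underline x^-)+\partial_xf_0(\overline x^-)+\partial_xf_1(\underline x^+)+\partial_xf_1(\overline x^+)\big).
\end{aligned}
$$

**Remark 4.1.** The denominator in (5) is positive by Theorem 4.4(iii). The proof of that theorem uses neither (4) nor (5).

**Proof of Theorem 4.1.** Define three rates:
$$A=\mathcal F_0(\underline x^-)+uf_0(\underline x),\qquad B=-\mathcal F_1(\overline x^+)-uf_1(\overline x),\qquad S=\int_{I_b}g\,dx-\mathcal F_0(\overline x^-)-\mathcal F_1(\underline x^+).$$
Here $A$ and $B$ are the net rates at which loads leave the deadband downwards and upwards, and $S$ is the net rate of switching ON. Apply (4) to each mass. Using (2a) for $M_a$ and $M_c$, and (2b)–(2c) for $M_0$ and $M_1$, we obtain
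$$\dot M_a=A,\qquad \dot M_0=-A-S,\qquad \dot M_1=S-B,\qquad \dot M_c=B .\tag{7}$$
This balance holds for any control satisfying (U). It gives $\frac\eta P\dot y=S+B-A$. By the definition of $\mathcal F_i$ and (2b),
$$
\begin{aligned}
-A&=\alpha_0(\underline x)f_0(\underline x)-D\partial_xf_0(\underline x^-)-2uf_0(\underline x),\\
B&=\alpha_1(\overline x)f_1(\overline x)-D\partial_xf_1(\overline x^+)-2uf_1(\overline x),\\
S&=\int_{I_b}g\,dx-D\partial_xf_0(\overline x^-)-D\partial_xf_1(\underline x^+).
\end{aligned}
$$
Adding these lines yields $\dot y=\Gamma-\frac{2P}\eta u\big(f_0(\underline x)+f_1(\overline x)\big)$. Substituting (5) gives (6). ∎

### 4.2 Finite-time input-to-state stability of the error

**Theorem 4.2.** *For every $k>0$ and $\gamma\in(0,1)$, equation (6) is FTISS with respect to $\Gamma$. More precisely, fix $C_0\in(0,k)$ and put*
$$c=(1-\gamma)\frac P\eta(k-C_0),\qquad \beta(s,t)=\max\{s^{1-\gamma}-ct,\,0\}^{\frac1{1-\gamma}},\qquad \vartheta(s)=\Big(\frac{\eta s}{PC_0}\Big)^{\frac1\gamma}.$$
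*Then $\beta\in\mathcal{GKL}$, $\vartheta\in\mathcal K$, and, whenever the norm on the right is finite,*
$$|e(t)|\le\max\Big\{\beta(|e(0)|,t),\ \vartheta\big(\|\Gamma\|_{L^\infty(0,t)}\big)\Big\}.$$

**Proof.** The properties of $\beta$ and $\vartheta$ are immediate. Fix $t>0$, put $r=\vartheta(\|\Gamma\|_{L^\infty(0,t)})$, and suppose that $|e(t)|>r$. Let $t_1\ge0$ be the least number such that $|e|>r$ on $(t_1,t]$. Almost everywhere on this interval, $|\Gamma|\le\frac P\eta C_0|e|^\gamma$, so (6) gives
$$\big(|e|^{1-\gamma}\big)'=(1-\gamma)|e|^{-\gamma}\operatorname{sgn}(e)\,\dot e\le-c .$$
In particular $|e(t_1)|\ge|e(t)|>r$, which forces $t_1=0$ by continuity. Integration now gives $|e(t)|^{1-\gamma}\le|e(0)|^{1-\gamma}-ct$. ∎

### 4.3 Properties of the governing PDEs

The next two theorems hold for any control satisfying (U).

**Theorem 4.3 (Mass conservation).** *If the total mass is $1$ at $t=0$, then*
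$$\int_{x_L}^{\overline x(t)}f_0\,dx+\int_{\underline x(t)}^{x_H}f_1\,dx=1\qquad\text{for all }t\ge0 .$$

**Proof.** The total mass is continuous on $\mathbb R_{\ge0}$, and the four derivatives in (7) sum to zero. ∎

**Theorem 4.4 (Non-negativeness).** *The solution satisfies:*

1. *(i) $f_0\ge0$ on $\Omega_0$;*
2. *(ii) $f_1\ge0$ on $\Omega_1$;*
3. *(iii) $f_0(\underline x(t),t)>0$ and $f_1(\overline x(t),t)>0$ for all $t>0$.*

**Proof.** Fix $T>0$, and let $V$ bound $|v_0|$ and $|v_1|$ on $[x_L,x_H]\times[0,T]$. Write $[x_L,x_H]=[x_*-\ell,x_*+\ell]$. Choose $m>0$, and then $\lambda$, such that
$$Dm\tanh(m\ell)>V,\qquad \lambda>Dm^2+Vm+\frac1{CR}+1 .$$
Since $\partial_xv_i=-1/(CR)$, the barrier $\psi=\exp(\lambda t)\cosh\big(m(x-x_*)\big)$ satisfies, for $t\le T$ and $i=0,1$,
$$D\partial_x\psi-v_i\psi\ \text{ is negative at }x_L\text{ and positive at }x_H,\tag{8}$$
$$\partial_t\psi-\partial_x(D\partial_x\psi-v_i\psi)>\psi .\tag{9}$$

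Let $\varepsilon\ge0$ be the least number such that $f_i+\varepsilon\psi\ge0$ on the compact set $\Omega_i\cap\{t\le T\}$ for both $i=0$ and $i=1$. Suppose that $\varepsilon>0$. Then, for some $i$, the non-negative function $w=f_i+\varepsilon\psi$ vanishes at a point $(x_0,t_0)$.

*The point $x_0$ lies inside a segment.* Since $f_i(x_0,t_0)<0$, we have $t_0>0$, and $x_0$ is not the absorbing end. At a minimum, a left derivative is $\le0$ and a right derivative is $\ge0$. By (3), this excludes the corner. It also excludes the wall: there $w=0$ and $\mathcal F_i=0$ would give $D\partial_xw=\varepsilon(D\partial_x\psi-v_i\psi)$, which has the wrong sign by (8).

*The equation cannot hold there.* The point $x_0$ remains inside its segment for times near $t_0$. Hence $w=\partial_xw=0$ and $\partial_tw\le0\le\partial_{xx}w$ at $(x_0,t_0)$. By (9), at this point
$$0\ \ge\ \partial_tw-\partial_x(D\partial_xw-v_iw)\ >\ (\partial_tf_i-\partial_x\mathcal F_i)+\varepsilon\psi .\tag{10}$$
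Outside the deadband, the last bracket is zero. Inside, it equals $-g$ if $i=0$ and $g$ if $i=1$. We have $f_i=-\varepsilon\psi$ and $f_{1-i}\ge-\varepsilon\psi$, and by (G) the function $g$ is $1$-Lipschitz for the maximum norm. Therefore
$$
\begin{aligned}
-g(f_0,f_1)&\ge-g(0,\max\{f_1,0\})-\varepsilon\psi\ge-\varepsilon\psi &&\text{if } i=0,\\
g(f_0,f_1)&\ge g(\max\{f_0,0\},0)-\varepsilon\psi\ge-\varepsilon\psi &&\text{if } i=1 .
\end{aligned}
$$
So the right side of (10) is non-negative, a contradiction. Thus $\varepsilon=0$. Since $T$ is arbitrary, (i) and (ii) follow.

Finally, a non-negative function cannot vanish at a concave corner, because it would have a minimum there. Hence (3) gives (iii). ∎

## 5 Conclusion

The analysis of the controller in [6] reduces to the balance (7), one scalar differential inequality, and one barrier. The barrier argument also covers linear switching terms that satisfy (G). As in [6], the results concern a given classical solution and treat $\Gamma$ as an input. Existence of closed-loop solutions and a priori bounds on $\Gamma$ are not addressed.

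## Appendix: Justification of Leibniz's rule

Formula (4) is elementary if each $\partial_xf_i$ is jointly continuous, for $t>0$, up to the ends of its segments. Indeed, apply the ordinary Leibniz rule on $[p+\delta,q-\delta]$ and let $\delta\to0$. The integral and its derivative both converge locally uniformly in $t>0$.

Since (F) provides boundary derivatives only at each fixed time, we verify this continuity. The verification has no counterpart in [6], and it is not used in Theorem 4.4.

Let $Q=(-r,r)\times(t_1,t_2)$ and $L=\partial_t-D\partial_{xx}+b\,\partial_x$, with $b$ bounded and measurable. We use three textbook facts.

- **(a)** For bounded measurable $h$ and continuous data on the parabolic boundary, $Lz=h$ has a solution $z\in C(\overline Q)\cap W^{2,1}_{4,\rm loc}(Q)$ [13, Chapter VII]. Its derivative $\partial_xz$ is continuous in $Q$ [14, Lemma II.3.3].
- **(b)** On any rectangle, a function of this class with $Lz\le0$ almost everywhere attains its maximum on the parabolic boundary [13, Chapter VII].
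- **(c)** For $j\in C([t_1,t_2])$, the potential
$$N(x,t)=\int_{t_1}^t\sqrt{\frac{D}{4\pi(t-s)}}\exp\Big(-\frac{x^2}{4D(t-s)}\Big)j(s)\,ds$$
is continuous on $\overline Q$ and solves $\partial_tN=D\partial_{xx}N$ for $x\ne0$. Its derivative $\partial_xN$ is bounded. For $t>t_1$, this derivative is continuous up to $x=0$ from each side, with $\partial_xN(0^\pm,t)=\mp j(t)/2$ [15, Chapter 4].

**Lemma A.1.** *Let $w\in C(\overline Q)$ be $C^{2,1}$ for $x\ne0$, with $Lw$ bounded there. Suppose that $\partial_xw(0^\pm,t)$ exist for each $t$, and that the jump $j(t)=\partial_xw(0^-,t)-\partial_xw(0^+,t)$ is continuous on $[t_1,t_2]$. Then, for $t_1<t<t_2$, $\partial_xw$ is jointly continuous up to $x=0$ from each side.*

**Proof.** Take $N$ from (c). By (a), solve $Lz=Lw-b\,\partial_xN$ with $z=w-N$ on the parabolic boundary. The difference $d=w-N-z$ vanishes on that boundary and satisfies $Ld=0$ almost everywhere. Its $x$-derivative has no jump at $x=0$.

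Choose $m$ with $Dm>\sup|b|$, and let $\varepsilon>0$ and $t'\in(t_1,t_2)$. The functions $\pm d+\varepsilon\exp(m|x|)$ are subsolutions on each half of $Q$. Their $x$-derivatives jump upwards at $x=0$, so they have no maximum there for $t_1<t\le t'$. By (b), applied to both halves, $|d|\le\varepsilon\exp(mr)$ for $t\le t'$. Hence $d=0$, and $w=N+z$ has the required regularity. ∎

Now let $\xi(t)$ be an end of a segment of $f_i$, and put $w(x,t)=f_i(\xi(t)+x,t)$. Take $0<t_1<t_2$ and $r$ small. With $b=v_i-\dot\xi$, equation (1) shows that $Lw$ equals $w/(CR)$ or $w/(CR)\pm g$, so it is bounded. Reflection in $x$ preserves the boundedness of $b$ and $Lw$. Lemma A.1 therefore applies at each type of end:

- At an absorbing end, extend $w$ oddly. Then $j=0$.
- At a wall, extend $w$ evenly. Then (2a) gives $j=\pm2v_if_i/D$, which is continuous.
- At a corner, (2b)–(2c) give $j=\partial_xf_1(\underline x^+)$ or $j=-\partial_xf_0(\overline x^-)$. Both are continuous by the first item.

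This proves the required continuity, and hence (4). ∎
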